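\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[2]{\smallskip\textit{\underline{#1} #2:}}
\begin{document}

\title{Age-Optimal Opportunistic Relaying over a Shared Channel: An Approximation Scheme for Bounded Overhearing and Lower Bounds for Unlimited Overhearing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source that reports randomly generated status updates to one destination through an arbitrary network of relays. The links are independent memoryless erasure channels. In each slot one node transmits, at most $m$ chosen nodes listen, and a central scheduler learns who decoded. For every fixed $m$ and $\varepsilon>0$, we compute in polynomial time a protocol whose average Age of Information (AoI) is within a factor $1+\varepsilon$ of the minimum over all causal forwarding protocols. The number of relays that store an update at any one time depends only on $m$ and $\varepsilon$. Unless P $=$ NP, the minimum cannot be approximated in time that is also polynomial in $1/\varepsilon$. We then show that the bound on overhearing cannot be removed. If all nodes may listen, approximating the minimum AoI within some constant factor takes quasi-polynomial time under the Exponential Time Hypothesis. Unconditionally, there are $n$-node networks in which coming within this factor requires $\Omega(n^{1/5})$ relays to store updates at once.
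\end{abstract}

\section{Introduction}
A remote monitor needs recent information. The age of information (AoI), which is the time since the newest delivered update was generated, measures how well a network meets this need \cite{kaul}. On a wireless channel, an update that misses its destination is often decoded by other nodes, any of which can take over. A relaying protocol must then decide in every slot which node should transmit, and whether to continue with an old update or start on a new one. If the goal is the mean delay of a single packet, the answer is known for every topology. Lott and Teneketzis showed that only the best-ranked holder of the packet matters, and that a Dijkstra-type algorithm finds the ranking \cite{lott}. For the AoI, the natural Markov decision process (MDP) records an age at every node, so its size is exponential in the number of relays.

Li, Chen, Zhou and Li introduced age-oriented opportunistic relaying for a source, one relay and a direct link, and found the average AoI of a preemptive protocol in closed form \cite{li}. A sequel added a second protocol and compared both numerically with the MDP optimum \cite{li2}. Other systems with one relay are treated in \cite{gu,song,zhang,pan}. For larger networks, serving the newest update first is optimal when links do not interfere and have exponential service times \cite{bedewy}. Tripathi, Talak and Modiano optimized stationary randomized schedules on fixed paths and proposed heuristics for general routing. They describe low-complexity near-optimal scheduling and routing in general networks as an open problem \cite{tripathi}. Known NP-hardness results rest on interference among several sources \cite{he} or on splitting batches over capacitated paths \cite{liu}. To our knowledge, no polynomial-time method was known to come arbitrarily close to the minimum AoI in a general network of unreliable links that share a channel, even for one flow without overhearing.

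In this paper we extend the system of \cite{li} to any number of relays and any topology, and we ask when its minimum AoI can be approached efficiently. The answer depends on the number $m$ of nodes that may listen to one transmission. For every fixed $m$ we give a polynomial-time approximation scheme, whose protocol keeps updates at a bounded number of relays (Theorem 1). A fully polynomial scheme is impossible unless P $=$ NP (Theorem 2). With unlimited overhearing, the storage bound is false, and no polynomial-time approximation scheme exists under the Exponential Time Hypothesis (Theorem 3). These results classify the problem. Their constants are far too extreme for direct use in system design.

\section{System Model and Protocol Description}
The network has $n$ nodes: a source S, a destination D and $n-2$ relays. Time is slotted. At the beginning of each slot, S generates an update with probability $p\in(0,1]$. A transmission takes one slot and succeeds on link $(u,v)$ with probability $P_{uv}$. Arrivals and link outcomes are all independent. The input consists of the rational numbers $p$ and $P_{uv}$. We speak of a link only if $P_{uv}>0$, call it \emph{perfect} if $P_{uv}=1$, and assume that D is reachable from S.

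\subsection{Protocol Description}
In each slot, a protocol either idles or selects one node that stores an update, together with a list of at most $m$ receivers. Such lists are standard in opportunistic routing \cite{exor}. The listed nodes try to decode and acknowledge immediately. Each node stores only its newest update, and the protocol may tell relays to discard theirs. Updates are forwarded without coding. Decisions may be randomized and may use the whole history, including the current arrival.

The system of \cite{li} has $n=3$ and $m=2$, and ordinary routing has $m=1$. We write $m=\infty$ for unlimited overhearing. If no node has more than $m$ outgoing links, the list size is no restriction. A protocol has \emph{occupancy} $K$ if at most $K$ relays store an update at the beginning of any slot.

\subsection{AoI Definition}
All buffers are initially empty. Let $U(t)$ be the generation time of the newest update at D at time $t$, with $U(t)=0$ before the first delivery. The AoI and its average are
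\begin{equation}
\Delta(t)=t-U(t),\quad
\bar\Delta=\limsup_{t\to\infty}\frac1t\sum_{s<t}\E[\Delta(s)].
\end{equation}
We denote by $\Delta^*$ the infimum of $\bar\Delta$ over all protocols with list size $m$. A \emph{$(1+\varepsilon)$-approximation} of $\Delta^*$ is a number in $[\Delta^*,(1+\varepsilon)\Delta^*]$. The \emph{area} of the first $H$ slots is $\sum_{t<H}\Delta(t)$, and $Q_H$ is its least possible expectation.

\section{Analysis and Optimization of Average AoI}
In this section $m$ is finite. We first reduce the problem to a finite horizon. We then show that over sufficiently reliable links, only boundedly many properties of a node affect the optimum.

\subsection{Analysis of Average AoI}
Let $d(v)$ be the distance from $v$ to D when link $(u,w)$ has length $1/P_{uw}$, and put $T=d(\mathrm S)+1/p$.

\head{Lemma}{1} We have $T\le5m\Delta^*$ and $Q_H\le H\Delta^*$. If $0<\varepsilon<1$ and $H\ge T/\varepsilon^2$, then an $H$-slot protocol with expected area $Q$ and occupancy $K\ge1$ yields a protocol with occupancy $K$ and
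\begin{equation}\label{frame}
\bar\Delta\le(1+O(\varepsilon))\,Q/H+O(\varepsilon T).
\end{equation}

Proof: The time since the last arrival gives $\Delta^*\ge1/p$. Fix $t>s$. Consider the least value of $d$ over S and the nodes that have received an update generated at time $t-s$ or later. A success on $(u,v)$ lowers it by at most $1/P_{uv}$, so its expected fall is at most $m$ per slot. Hence $\Pr(\Delta(t)\le s)\le ms/d(\mathrm S)$. Taking $s=\lfloor d(\mathrm S)/(2m)\rfloor$ gives $\Delta^*\ge d(\mathrm S)/(4m)$.

Any $H$ consecutive slots of a protocol can be imitated from empty buffers, by drawing the past and the transmissions of older updates privately. The imitation has no larger AoI, so $Q_H\le H\Delta^*$.

For \eqref{frame}, alternate the $H$-slot protocol with a reset, which waits for a new update and sends it along a shortest path. A reset has duration $R$ with $\E R\le T$ and $\E R^2\le2T^2$. Let $q$ be the area of a frame measured from initial AoI zero. Both its first delivery time, capped at $H$, and its final AoI are at most $1+\sqrt{2q}$. The true AoI is larger by at most $R$, and only until the first delivery. By independence, a frame and the next reset have expected area $Q+O(T\sqrt Q+T^2)$. They last at least $H$ slots, and $T\sqrt Q\le\varepsilon Q+T^2/\varepsilon$. This proves \eqref{frame}.

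\smallskip
The next two lemmas concern a single packet. The state is the set $A$ of vertices that hold it. An action $\alpha$ has a transmitter and a list of at most $m$ links, and is \emph{available} if its transmitter is in $A$. Idling is an action that is always available. Receivers join $A$, and vertices may be dropped. A strategy has \emph{size} $C$ if it holds at most $C$ vertices at the beginning of each slot.

Give each action a price $\theta(\alpha)\in(0,2]$, and let $X$ be a family of groups of vertices. For nonempty $Y\subseteq X$, define $W_Y(u)$ as the least expected cost in the following problem. A token starts at $u$. We may repeatedly pay for an action at the token's position, and then move the token to a receiver or leave it. We must eventually stop, say at $v$. If $Y$ is a single group, stopping costs $0$ when $v$ is in that group and $\infty$ otherwise. If $|Y|>1$, it costs
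\[
\min_{\emptyset\ne Y'\subsetneq Y}\{W_{Y'}(v)+W_{Y\setminus Y'}(v)\}.
\]
This is the Dreyfus--Wagner recursion \cite{dw}, with shortest paths replaced by the routing problem of \cite{lott}. Each $W_Y$ solves a stochastic shortest path problem of polynomial size, and so is computable in polynomial time. Put $W_Y(A)=\min_{u\in A}W_Y(u)$ and
\begin{equation}
\Phi(A)=\min_{\mathcal P}\sum_{Y\in\mathcal P}W_Y(A),
\end{equation}
where $\mathcal P$ ranges over the partitions of $X$. If $\Phi(A)$ is finite, moving and splitting tokens gives a \emph{tree strategy} of size $|X|$. It ends with a vertex of every group and has expected price $\Phi(A)$. Holding more vertices cannot save much.

\head{Lemma}{2} Let every link have success probability at least $q$, and let $0<\delta<1$. For every strategy started from $A$, the following holds with probability at least $1-\delta$. If the strategy reaches all groups, it has by then paid at least $e^{-\delta}\Phi(A)-c/q$. The constant $c$ depends only on $|X|$ and $\delta$.

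Proof: See Appendix A.

\smallskip
Call a function of $A$ \emph{$C$-simple} if it is nondecreasing, takes values in $[0,1]$, and depends only on the set $\chi(A)$ for some coloring $\chi$ of the vertices with at most $C$ colors. We also regard it as a function of color sets.

\head{Lemma}{3} For all $C$ and $\delta>0$ there are $C'$ and $\Gamma$, independent of the network, with the following property. Let $0<\rho\le1/\Gamma$, and let every link have success probability at least $\Gamma\rho$. Let the functions $r(\cdot,\alpha)$ be $C$-simple for a common coloring, and give a strategy the reward
\begin{equation}
\E\sum_{t\ge0}\rho(1-\rho)^t\,r(A_t,\alpha_t).
\end{equation}
Then there is a $C'$-simple function $F$ such that, from every $A$, no strategy earns more than $F(A)+\delta$, and a strategy of size $C'$ earns at least $F(A)-\delta$. Both $F$ and this strategy are computable in polynomial time.

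Proof: See Appendix B.

\subsection{Optimization of Average AoI}
Lemma 3 returns a simple function, so it can be iterated. This gives our first main result, which places no condition on the topology, the link probabilities or $p$.

\head{Theorem}{1} For every integer $m\ge1$ and every $\varepsilon>0$, there are a constant $K(m,\varepsilon)$ and a polynomial-time algorithm with the following property. Given any system of Section II with list size $m$, it outputs a $(1+\varepsilon)$-approximation of $\Delta^*$ and a randomized protocol of occupancy $K(m,\varepsilon)$ with
\begin{equation}
\bar\Delta\le(1+\varepsilon)\Delta^*.
\end{equation}

Proof: See Appendix C.

\head{Remark}{1} The proof sorts links into weak, medium and strong ones. Weak links succeed only a bounded number of times per frame, and Lemma 3 handles the time between these successes. As in the shifting technique \cite{hm}, the thresholds are chosen so that an optimal protocol seldom lists a medium link. The treatment of both weak and medium links relies on bounded $m$.

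\section{Hardness Results and Discussions}
Although there is only one destination, an age-optimal protocol may need to bring the same update to many relays. The area under the AoI curve is quadratic in the delivery times. As the AoI grows during a run of failures, the best balance between the mean and the variance of the remaining delay shifts, and so does the best relay. We use this to embed a multicast problem.

Let $\mathcal G$ be a network with a root and $N$ terminals, where the terminals have no outgoing links. The root holds one packet. For a strategy in $\mathcal G$, let $\Theta$ be the number of slots until every terminal has received it. The list size $m\le\infty$ is the same in $\mathcal G$ and in the system below.

\head{Lemma}{4} Let $z$ be an integer, and let $\eta\in(0,1]$ satisfy $\eta z\ge40$. In time polynomial in $z$ and the size of $\mathcal G$, one can add $O((N/\eta)^{18}z)$ nodes to form a status update system with $p=1$, and compute a number $\lambda_1$, such that the following hold for some $\gamma_1=\Omega(\eta^{19}/N^{18})$.

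(a) If some strategy has $\E\Theta\le z$, then $\Delta^*\le\lambda_1$.

(b) If every strategy has $\E\min(\Theta,2z)\ge(1+\eta)z$, then every protocol has $\bar\Delta\ge(1+\gamma_1)\lambda_1$. This remains true if both strategies and protocols are restricted to occupancy $K$.

Proof: See Appendix D.

\head{Theorem}{2} For every $m\in\{1,2,\dots,\infty\}$, computing $\Delta^*$ is NP-hard, even for $p=1$. Unless P $=$ NP, no algorithm finds a $(1+\varepsilon)$-approximation in time polynomial in the input length and $1/\varepsilon$.

Proof: It is NP-complete to decide whether $k$ sets of a given family cover $N$ elements. Let the elements be the terminals, and put $\Lambda=N+k+41$. Join the root to one node per set by separate lines of $\Lambda$ perfect links, and give each set node perfect links to its elements. If $k$ sets suffice, then $\Theta\le z:=k\Lambda+N$ is achievable. Otherwise the inner nodes of at least $k+1$ lines must transmit, so $\Theta\ge(k+1)(\Lambda-1)=z+40$. Lemma 4 with $\eta=40/z$ separates the two cases by an inverse-polynomial relative gap.

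\smallskip
With unlimited overhearing, a constant number of terminals is enough, and the gap becomes constant. The Exponential Time Hypothesis (ETH) asserts that deterministic algorithms for 3SAT need time exponential in the number of variables.

\head{Theorem}{3} There is an absolute constant $\gamma>0$ such that the following hold for $m=\infty$, even for $p=1$ and acyclic networks.

(a) Under ETH, for no constant $c<1$ can a deterministic algorithm find a $(1+\gamma)$-approximation of $\Delta^*$ in time $n^{O((\log n)^c)}$ on inputs of length polynomial in $n$.

(b) For infinitely many $n$, there is an $n$-node network in which every protocol of occupancy at most $10^{-5}n^{1/5}$ has $\bar\Delta>(1+\gamma)\Delta^*$.

Proof: See Appendix E.

\head{Remark}{2} In the same networks, the mean delay of one packet is minimized in polynomial time and with one stored copy \cite{lott}. For each fixed list size, Theorem 1 applies to them. Theorem 3 therefore arises from the AoI objective and unlimited overhearing together.

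\section{Conclusions}
We studied the minimum AoI of one flow in an arbitrary erasure network with one transmitter per slot and central feedback. With bounded overhearing, it can be approached to any fixed accuracy in polynomial time and with bounded occupancy. With unlimited overhearing, bounded occupancy is insufficient, and so is polynomial time under ETH. The constant $K(m,\varepsilon)$ comes from nested towers of exponentials, and $\gamma$ is extremely small. It remains open whether moderate constants are possible, and whether unlimited overhearing admits a quasi-polynomial approximation scheme.

\section*{Appendix}

\textit{A. Proof of Lemma 2}

We may assume that no vertex is dropped. Put $k=|X|$ and $b=2/q$. Consider an action with transmitter $u\in A$ and price $\theta$. Repeating it shows that $W_Y(u)\le W_Y(v)+b$ for each listed $v$. In particular, an infinite $W_Y(A)$ stays infinite. The Bellman inequality gives
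\[
W_Y(u)\le\theta+\E\min\{W_Y(v):v=u\text{ or }v\text{ receives}\}.
\]
Since $W_Y(A)\le W_Y(u)$, a finite $W_Y(A)$ falls by at most $b$, and by at most $\theta$ in expectation. It can fall only if $W_Y(u)\le W_Y(A)+b$, in which case we call $Y$ \emph{active}.

Let $\kappa=\delta/(4kb)$, $M=4k2^k/\delta$ and
\[
\Psi(A)=\sum_{\mathcal P}M^{-|\mathcal P|}\exp\Big(-\kappa\sum_{Y\in\mathcal P}W_Y(A)\Big).
\]
If $\mathcal P$ has two active parts $Y$ and $Y'$, then
\begin{align*}
W_{Y\cup Y'}(A)&\le W_Y(u)+W_{Y'}(u)\\
&\le W_Y(A)+W_{Y'}(A)+2b.
\end{align*}
The term of $\mathcal P$ is then at most $e^{2\kappa b}/M\le2/M$ times the term of the partition in which these parts are merged. Each partition arises from at most $2^k$ merges. Hence partitions with several active parts carry at most a fraction $\delta/(2k)$ of $\Psi(A)$.

For each $\mathcal P$, the sum in the exponent falls by some $x\in[0,kb]$, and $e^{\kappa x}\le1+\kappa xe^{\delta/4}$. Also $\E x\le\theta$ if at most one part is active, and $\E x\le k\theta$ always. The next set $A'$ thus satisfies
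\begin{align*}
\E\Psi(A')&\le\Psi(A)\big[1+\kappa\theta e^{\delta/4}(1+\delta/2)\big]\\
&\le\Psi(A)\exp(\kappa e^\delta\theta).
\end{align*}
Therefore $\Psi(A_t)\exp(-\kappa e^\delta\sum_{s<t}\theta(\alpha_s))$ is a nonnegative supermartingale. With probability at least $1-\delta$ it never exceeds $\Psi(A)/\delta\le k^ke^{-\kappa\Phi(A)}/\delta$. Once all groups are reached, the partition into singletons gives $\Psi(A_t)\ge M^{-k}$. Hence
\[
e^\delta\sum_{s<t}\theta(\alpha_s)\ge\Phi(A)-\frac{8k}{\delta q}\ln\frac{(kM)^k}{\delta},
\]
which proves Lemma 2.

\medskip
\textit{B. Proof of Lemma 3}

It suffices to obtain errors $O(\delta)$ when $1/\delta$ is a large integer. Let $\chi$ be the given coloring, and put
\[
\beta=\delta/C,\quad h=\lceil\beta/\rho\rceil,\quad B=\lceil\beta^{-1}\ln(1/\delta)\rceil.
\]
We take $\Gamma\ge1/\beta$, so that $\beta\le\rho h\le2\beta$.

1) \emph{Construction.} Let $F_0(A)$ be the largest $r(A,\alpha)$ over available actions, rounded up to a multiple of $\delta$. Color a vertex $u$ by $\chi(u)$ and, for each set $X_0$ of $\chi$-colors, by the rounded maximum of $r(X_0,\alpha)$ over the actions at $u$. Then $F_0$ is simple for this coloring $\chi_0$.

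Suppose that $F_{b-1}$ is simple for a coloring $\chi_{b-1}$ with $C_{b-1}$ colors. For a set $X_0$ of $\chi$-colors and a set $X$ of $\chi_{b-1}$-colors, take the color classes in $X$ as groups, with prices
\begin{equation}\label{price}
\theta(\alpha)=\delta+\big(F_{b-1}(X)-r(X_0,\alpha)\big)^+.
\end{equation}
Round each $\rho W_Y(u)$ up to a multiple of $\delta\beta/C_{b-1}$, and replace values above $1$ by $\infty$. Let $\hat\Phi_{X_0,X}$ be the resulting version of $\Phi$, and define
\[
F_b(A)=\max_{X_0\subseteq\chi(A),\,X}\big\{F_{b-1}(X)-\rho\hat\Phi_{X_0,X}(A)\big\}.
\]
The choice $X=\chi_{b-1}(A)$ shows that $F_b\ge F_{b-1}$. Let $\chi_b(u)$ record $\chi(u)$ and all the rounded numbers at $u$. Then $F_b$ is simple for $\chi_b$, and its number of colors is bounded independently of the network and of $\rho$. Put $F=F_B$ and $C'=C+1+\max_bC_b$.

2) \emph{Achievability.} We show by induction that size $C'$ suffices to earn $F_b(A)-\delta$. For $b=0$, keep one vertex of each $\chi$-color and repeat the best action. For $b>0$, take maximizing $X_0$ and $X$, and put $f=F_{b-1}(X)$. Keep one vertex of each color in $X_0$, run the tree strategy for $X$, and continue with the strategy for $b-1$. The continuation earns at least $f-\delta$. By \eqref{price}, each earlier slot has $r(A_t,\alpha_t)\ge f-\theta(\alpha_t)$. The reward is thus at least $f-\delta-\rho\Phi(A)\ge F_b(A)-\delta$.

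3) \emph{Converse.} We may assume that no vertex is dropped. Divide the first $Bh$ slots into blocks $i=0,\dots,B-1$ of length $h$. In block $i$, put $b=B-i$ and $X_0=\chi(A_{ih})$. Apply Lemma 2 to every block and every $X$, with error parameter $\delta/(B2^{C'})$. Choose $\Gamma$ so that all its constants satisfy $c/\Gamma\le\delta\beta$. With probability at least $1-\delta$ all its conclusions hold, and we work on this event.

Take $X=\chi_{b-1}(A_{(i+1)h})$ and $f=F_{b-1}(X)$. All groups of $X$ are reached by the end of the block. With sums taken over the block, $\rho\sum\theta(\alpha_t)\le4\beta$. So Lemma 2 gives $\rho\Phi(A_{ih})=O(\beta)$, the cutoff at $1$ has no effect, and
\begin{equation}\label{paid}
\rho\hat\Phi_{X_0,X}(A_{ih})\le\rho\sum\theta(\alpha_t)+O(\delta\beta).
\end{equation}
Write $r_t=r(A_t,\alpha_t)$. Within the block, $r_t\le F_0(A_{(i+1)h})\le f$. Let $I_i$ indicate that $\chi(A_t)$ grows during the block. Then $f-r_t\ge\theta(\alpha_t)-\delta-I_i$.

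Let $R_i=\sum_{t\ge ih}\rho(1-\rho)^{t-ih}r_t$ and $e_i=(R_i-F_{B-i}(A_{ih}))^+$. We have
\[
R_i\le f-\rho\sum(f-r_t)+(\rho h)^2+(1-\rho)^he_{i+1}.
\]
Together with \eqref{paid} and the definition of $F_b$, this gives
\[
e_i\le e^{-\beta}e_{i+1}+O(\delta\beta)+2\beta I_i.
\]
Since $e_B\le1$ and $\sum_iI_i\le C$, we get $e_0=O(\delta)$. The excluded event adds at most $\delta$. This proves Lemma 3.

\medskip
\textit{C. Proof of Theorem 1}

Let $1/\varepsilon$ be an integer, and put $J=\varepsilon^{-3}$, $g=\lceil\varepsilon T\rceil$ and $H=Jg$. By Lemma 1, it suffices to estimate and attain $Q_H$ within $O(\varepsilon TH)$, and then to rescale $\varepsilon$. If $g$ is at most a constant $g_0(m,\varepsilon)$, then $H$ is bounded. Backward induction over all histories is then polynomial, and at most $mH$ relays receive anything. Assume therefore that $g>g_0$, so that $g\le2\varepsilon T$.

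1) \emph{An auxiliary network.} Fix an integer $k\ge J^2$ and put $\rho=k/g$. Starting from one color, iterate the constants of Lemma 3 a total of $Jk$ times with $\delta=1/(J^2k)$, adding $J$ colors before each step. Let the integer $\Gamma_k\ge2$ bound all the resulting values of $\Gamma$. It depends only on $J$ and $k$. A link with probability $P$ is \emph{weak} if $P\le\rho/m$, \emph{strong} if $P\ge\Gamma_k\rho$, and \emph{medium} otherwise.

We will try the values $k_1,\dots,k_{mJ^2}$, where $k_1=J^2$ and $k_{l+1}=mk_l\Gamma_{k_l}$. No link is medium for two of them. Put $g_0=2k_{mJ^2+1}$.

The auxiliary network has $J$ disjoint copies of the real one, with vertices $(v,j)$. Copy $j$ stands for the updates generated in $[(j-1)g,jg)$. Replace each medium link by a path of $\ell=\lceil\Gamma_k\rho/P\rceil$ links of probability $\ell P$ each. These probabilities lie in $[\Gamma_k\rho,1]$, the length $\ell$ is bounded, and crossing the path takes $1/P$ slots on average. An action idles, uses one path link, or uses at most $m$ weak or strong links at one vertex.

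A slot is \emph{marked} if a listed weak link succeeds, which has probability at most $\rho$. Otherwise it is marked by an extra coin, chosen to make the total probability exactly $\rho$. Marks are thus i.i.d. and independent of the strong and path links. Period $i$ ends with mark number $ik$, for $i\le J$. By Kolmogorov's inequality, the event $\mathcal E$ that each period $i$ ends within $g$ slots of time $ig$ has probability at least $1-J/k\ge1-1/J$.

At the start of period $j$, the vertex $(\mathrm S,j)$ is \emph{released} into $A$ with probability $p'=1-(1-p)^g$. At the end of period $i$ we pay $(i-j_i)^+$, where $j_i$ is the largest $j$ with $(\mathrm D,j)\in A$, or $0$ if there is none. We also pay $J/k$ for each marked slot spent on a path link. The total cost is at most $2J^2$. Let $V_k$ be its least expectation.

2) \emph{Solving the auxiliary problem.} Use one minus the remaining cost divided by $2J^2$ as the reward, and work backwards through the marks, starting from $F=1$. Given the function $F$ that applies after a mark, put
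\[
r(A,\alpha)=\E\big[F(A')-c/(2J^2)\big]^+.
\]
Here $A'$ is the set after a marked slot with action $\alpha$, including any release, and $c$ is the cost paid at that mark. The positive part does not increase the error, since true rewards are nonnegative. The function $r$ is simple once each copy of D has its own color. Between marks, only links of probability at least $\Gamma_k\rho$ succeed, so Lemma 3 gives the preceding $F$.

The errors add up to $Jk\delta=1/J$. We thus obtain $V_k$ within $O(J)$, and a strategy of bounded size with expected cost $V_k+O(J)$. In this computation $p'$ may be approximated within $J^{-3}$, which changes expected costs by $O(1)$. The running time is polynomial in the input length.

3) \emph{From the real network to the auxiliary one.} Fix an optimal $H$-slot protocol. It lists at most $mH$ links in all, counted with multiplicity. So for one of our values of $k$, it lists at most $g/J$ medium links in expectation.

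In that auxiliary network, idle for $g$ slots and then replay the protocol. Draw the arrival times of interval $j$ conditionally on whether $(\mathrm S,j)$ is released, and wait if this is not yet known. Draw the outcomes of medium links privately, and follow each success by a crossing of the corresponding path. The expected time on paths is at most $g/J$, so the expected payment for path slots is at most $1$.

With probability at least $1-2/J$, the event $\mathcal E$ holds and the time on paths is at most $g$. Then no waiting occurs, and at least $(i-3)g$ real slots have been replayed by the end of period $i$. For $i\ge4$ and $t\in[(i-4)g,(i-3)g)$, the replayed AoI satisfies $\Delta(t)\ge(i-4-j_i)g$. Thus $\sum_i(i-j_i)^+$ is at most the area divided by $g^2$, plus $4J$. This sum never exceeds $J^2$, so
\begin{equation}\label{aux}
\min_kV_k\le Q_H/g^2+O(J).
\end{equation}

4) \emph{From the auxiliary network to the real one.} Take any of the values $k$ and the strategy of step 2. Idle for $2g$ slots, and then spend one real slot on each auxiliary slot. Weak and strong links are used directly, and path links are simulated privately. Release $(\mathrm S,j)$ exactly when an update arrived in $[(j-1)g,jg)$, waiting until time $jg$ if necessary. We maintain the following invariant: if $(v,j)$ is held, then $v$ stores an update generated at time $(j-1)g$ or later.

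A \emph{traversal} of a path begins when one of its inner vertices is acquired while none is held, and ends when none is held again. During a traversal, both real end nodes keep their updates. The first time in a traversal that the last path link succeeds, we insert extra slots and use the real medium link until it succeeds. Every other relay discards its update when no copy of it is held. This preserves the invariant with bounded occupancy.

Let $G$ be the number of inserted slots. Credit $1/(\ell P)$ to each success on a path link. Each insertion has mean length $1/P$ and follows $\ell$ successes of its own traversal. Hence $\E G$ is at most the expected credit, which is the expected number of path slots. It follows that $H\,\E G$ is at most $g^2$ times the expected payment for path slots.

On $\mathcal E$ no waiting occurs, and period $i$ ends by real time $(i+3)g+G$. For $t-G\in[(i+3)g,(i+4)g)$ we then have $\Delta(t)\le(i-j_i+5)g+G$. So the first $H$ slots have area at most
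\[
g^2\sum_i(i-j_i)^++5gH+GH.
\]
The complement of $\mathcal E$ contributes at most $H^2/J=gH$ to the expectation. The expected area is therefore at most $g^2V_k+O(gH)$. By \eqref{aux}, the value of $k$ with the smallest estimate both estimates and attains $Q_H$ within $O(gH)$. This proves Theorem 1.

\medskip
\textit{D. Proof of Lemma 4}

1) \emph{Construction.} Let $a$ be the least even integer above $c_0N/\eta$, where $c_0$ is a large absolute constant. Put
\begin{gather*}
\tau=a^4z,\quad R=a^{12}z,\quad w=a^{16}z,\\
M=a^{17}z,\quad L=a^{18}z.
\end{gather*}
Join S to the root by a line of $L$ perfect links. Call the terminals \emph{entries} $1,\dots,N$. Add entries $0$ and $N+1$, with perfect links from the root. Join each entry $j$ to D by a separate \emph{route} of three links with probabilities $1/M$, $1/b_j$ and $1/b_j'$. A transmission by an entry is an \emph{attempt}.

Let $E$ and $E'$ be independent geometric variables with mean $M$. Put $\bar L=L+M+4R$ and
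\begin{align*}
\lambda_0&=\bar L+\frac{\E[(L+E+4R)(L+E+4R-1)]}{2\bar L},\\
\pi&=3L-\tfrac12-\lambda_0+2M+12R.
\end{align*}
Both numbers are $3L/2+O(M)$. Write $4R+y$ for the time to cross the last two links of route $j$. Choose $b_j,b_j'=2R-j\tau/2\pm d_j$, with an integer $d_j$, so that
\begin{equation}\label{mom}
\begin{aligned}
\E y&=-j\tau,\\
\tfrac12\E y^2&=5R^2+\pi j\tau+\tau w\tbinom j2+O(R).
\end{aligned}
\end{equation}
This is possible with $d_j=(1+O(1/a))R$. Indeed, $\frac12\E y^2$ is $d_j^2$ plus a term $4R^2+O(RN\tau)$ that does not depend on $d_j$, and the target is $(5+O(1/a))R^2$. In particular, $b_i'<b_j<M$ for all $i,j$.

Define
\[
c_j(x)=\tau\Big[w\tbinom j2-j(x-M)\Big].
\]
Then $c_j(x)-c_{j-1}(x)=\tau[(j-1)w-(x-M)]$. Hence route $j\in\{1,\dots,N\}$ minimizes $c_j(x)$ on the \emph{window} $(j-1)w<x-M\le jw$. Route $0$ is best below these windows, and route $N+1$ above them. On the middle third of window $j$, every other route is worse by at least $\tau w/3$. Put
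\begin{align*}
c^*&=\E\min_jc_j(E'+E)=O(N\tau M),\\
\phi&=\Pr(E'\le M<E'+E)=(1-1/M)^{M-1},\\
\lambda(s)&=\lambda_0+(5R^2+c^*+\pi s)/\bar L,\qquad0\le s\le z.
\end{align*}
Note that $0.36<\phi\le1/2$ and $\lambda(s)-\lambda_0=O(a^6z)$. We prove (a) for $\lambda_1=\lambda((\phi+0.1\eta)z)$, and (b) with the lower bound $\lambda_2=\lambda((\phi+0.3\eta)z)$. Both are computable in polynomial time, and $\lambda_2/\lambda_1\ge1+\eta/(10a^{18})$.

2) \emph{The contribution of one update.} Fix $\lambda=\lambda(s)$. Suppose that two updates are sent back to back and take $L+x'$ and $L+x$ slots. During the second one, the sum of $\Delta(t)-\lambda$ is
\[
\psi(x',x)=(L+x)\Big(L+x'+\frac{L+x-1}2-\lambda\Big).
\]
This is increasing in both arguments for $x',x\ge0$.

Consider a sequence $x_k=E_k+4R+y_k+Z_k$ with the following properties. Given the past, $E_k$ is geometric with mean $M$, and $Z_k\ge0$ has second moment $O(z^2)$. Given also $E_k$, $Z_k$ and a route $j_k$, the variable $y_k$ has the law for that route. Drop the index $k$, use primes for $k-1$, and put $u=E+4R$ and $v=y+Z$. Then
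\begin{align*}
\psi(x',x)={}&\psi(u',u)+(L+u)v'+v'v+v^2/2\\
&+(2L-\tfrac12-\lambda+u'+u)v.
\end{align*}
The first term has mean $(\lambda_0-\lambda)\bar L$. The second has conditional mean $\bar Lv'$, which we assign to the previous update. The coefficient of $v$ then becomes
\[
\pi+(E'+E-M)+(\lambda_0-\lambda).
\]
Now apply \eqref{mom}. The terms $(\lambda_0-\lambda)v$, $(E'+E-M)Z$, $yZ$ and $Z^2$ have means $O(Mz)$. So does $v'v$, because $\E|v'|=O(R)$ and the conditional mean of $v$ is $O(N\tau)$. The mean contribution of one update to $\sum_k\psi(x_{k-1},x_k)$ is therefore
\begin{equation}\label{one}
\E\big[c_j(E'+E)+\pi Z\big]-c^*-\pi s+O(\pi z/a).
\end{equation}

3) \emph{Part (a).} Take a strategy in $\mathcal G$ that never discards and minimizes $\E\Theta$. Its expected remaining time never exceeds $z$, so $\E\Theta^2\le2\sum_{t\ge0}\E(\Theta-t)^+\le2z^2$.

Send updates back to back. Bring each one to the root, and then in two slots to entries $0$ and $N+1$. Make attempt $i$ at the entry that is best for $x=E'+i$, where $E'$ is the number of attempts of the previous update. When a terminal is first needed, run the multicast strategy. After the first successful attempt, complete that route.

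The multicast runs only if $E'<M+Nw$ and $E'+E>M$, which has probability at most $\phi+N/a$. With $Z$ counting the multicast and the two extra slots, \eqref{one} is at most
\[
\pi\big[(\phi+N/a)z+2-s+O(z/a)\big].
\]
Since $2\le0.05\eta z$, this is negative for $s=(\phi+0.1\eta)z$. The cycles form a finitely dependent sequence that is stationary after the first cycle. Hence $\bar\Delta\le\lambda_1$.

4) \emph{A sample-path bound.} Fix any protocol, and number the updates that reach the root. Call update $k$ \emph{good} if it is delivered before update $k+1$ reaches the root, and \emph{bad} otherwise. Put $B=L/100$. For a good update, let $X_k$ be the number of its transmissions from the root onwards until delivery, capped at $B$. For a bad update, let $X_k=B$. If $\nu$ updates reach the root by time $t$, we claim that
\begin{equation}\label{path}
\sum_{r<t}(\Delta(r)-\lambda)\ge\sum_{k=2}^{\nu}\psi(X_{k-1},X_k)-O(L^2).
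\end{equation}

We have $1.49L\le\lambda\le1.51L$, and $|\psi|\le0.03L^2$ on $[0,B]^2$. We may therefore treat update $\nu$ as bad if it is undelivered at time $t$. Call an update \emph{useful} if it is delivered by time $t$ and before any newer one. The generation times $G_i$ and delivery times $D_i$ of the useful updates both increase. Give a useful update the length $L+X_k$ if it is good and $L$ if it is bad. It is transmitted at least that many times in $[G_i,D_i)$. If it is bad, then $D_i-G_i\ge2L$, because the next update crosses the line within this interval.

Reschedule the useful updates in order, without interruption, and as early as their generation times allow. This gives disjoint intervals $[G_i',D_i')\subseteq[G_i,D_i)$ of the assigned lengths. Indeed, $D_i'$ is some $G_h$ plus the lengths of updates $h,\dots,i$, and all that work was done in $[G_h,D_i)$. Regard $G_i'$ and $D_i'$ as new generation and delivery times. With $G_0=0$, and with $t$ following the last $D_i$,
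\begin{align*}
\sum_{r<t}U(r)&=\sum_i(G_i-G_{i-1})(t-D_i)\\
&=\sum_iG_i(D_{i+1}-D_i).
\end{align*}
Consecutive values of $G_i'$, and of $D_i'$, are at least $L$ apart. Changing the generation times first shows that the area falls by at least $L\sum(D_i-D_i')$. Changing the delivery times first shows that it falls by at least $L\sum(G_i'-G_i)$. These sums omit the first and the last update. Averaging, we gain $L^2/2$ for every bad useful update except two.

In the new schedule, consecutive updates contribute their term $\psi$, plus at least $2L-\lambda\ge0.49L$ for each idle slot between them. The same rate holds for idle slots at the two ends, up to $O(L^2)$. Each update that is not useful leaves at least $L$ idle slots. So each bad update provides a surplus of $0.49L^2$. Entering it in the sum with the value $B$ changes the sum by at most $0.12L^2$. This proves \eqref{path}.

5) \emph{Part (b).} Consider update $k$ from its arrival at the root until the next arrival there. Draw the outcomes of its attempts in advance, and let $E$ be the index of the first success. If attempt $E$ is made, let $j$ be its route, and let $Z$ be the number of earlier transmissions of this update by non-terminal nodes of $\mathcal G$, capped at $2z$. Otherwise put $j=0$ and $Z=2z$.

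Delivery needs at least three successes on route links. After the first, each transmission on a route link succeeds with probability at most $1/b_j$ until the second success. It then succeeds with probability at most $1/b_j'$ until the third. Generating these outcomes from uniform variables couples them to a variable $y$ with the law for route $j$, such that
\[
X_k\ge\min(B,x_k),\qquad x_k=E+4R+y+Z.
\]
This sequence has the properties required in step 2. The conditional tail of $x_k$ at $x$ is $O(e^{-x/(2M)})$. Removing the cap $B$ thus changes the mean of $\psi$ by $O(L^2e^{-a/200})=O(Mz)$.

Condition on the past, suppose that $E'\le M$, and put $i_0=M+Nw-E'$. Consider the run in which the first $i_0$ attempts fail and all other randomness is unchanged. It is independent of $E$ and induces a randomized strategy in $\mathcal G$, with $\Theta=\infty$ if some terminal is never reached. This strategy inherits any occupancy bound. There are two cases.

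In the first case, attempt $i_0$ is never made or all terminals are reached before it. Then $Z\ge\min(\Theta,2z)$ whenever $E>i_0$.

In the second case, some terminal is still unreached at attempt $i_0$. At least $w/4$ values $i\le i_0$ put $E'+i$ in the middle third of its window. Each has $\Pr(E=i)\ge\Pr(E>i_0)/M$ and causes a loss of at least $\tau w/3$. Moreover $\tau w^2/(12M)=a^{19}z^2/12\ge2\pi z$.

In both cases, given this run, the mean of
\[
c_j(E'+E)-\min_lc_l(E'+E)+\pi Z
\]
is at least $\pi\Pr(E>i_0)\min(\Theta,2z)$. The displayed quantity is also nonnegative when $E'>M$. We have $\Pr(E'\le M,\,E'+E>M+Nw)\ge\phi-N/a$. By the hypothesis of (b), \eqref{one} is thus at least
\[
\pi\big[(\phi-N/a)(1+\eta)z-s-O(z/a)\big],
\]
which is positive for $s=(\phi+0.3\eta)z$.

Finally, the event $k\le\nu$ is decided when update $k$ reaches the root. We may therefore sum conditional means over $k\le\nu$, after shifting the index of the terms that depend on update $k-1$. The boundary terms have expectation $O(\log^2t)$ as $t\to\infty$, because $\nu\le t$ and all variables have uniform exponential tails. The right side of \eqref{path} thus has expectation at least $-o(t)$, and $\bar\Delta\ge\lambda_2$. This proves Lemma 4.

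\medskip
\textit{E. Proof of Theorem 3}

A \emph{free game} consists of finite sets $\mathcal X,\mathcal Y,\mathcal A,\mathcal B$ and a table $V(x,y,a,b)\in[0,1]$. Its size is $s=|\mathcal X||\mathcal Y||\mathcal A||\mathcal B|$. Its value is the maximum of $\E V(x,y,a(x),b(y))$ over functions $a:\mathcal X\to\mathcal A$ and $b:\mathcal Y\to\mathcal B$, with $x$ and $y$ independent and uniform. We use the following result of Aaronson, Impagliazzo and Moshkovitz \cite[Secs.~6.3 and 6.4]{aim}: under ETH, for every fixed $\delta>0$, distinguishing value $1$ from value at most $\delta$ takes deterministic time $s^{(\log s)^{1-o(1)}}$. We take $\delta=10^{-6}$. Rounding down, we may assume that $V\in\{0,1\}$.

In our network, relays that overhear a long chain record the answers $a(x)$. The terminals can then be covered quickly only if two sides of the network hold a common label. Labels are shortened by polynomial fingerprints, the standard equality test \cite{kn}. Because a strategy can retry at any level, we bound the errors level by level, as in round-by-round soundness \cite{rbr}.

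1) \emph{Labels.} Let $q_\ell=2^{16}$ and $q_i=q_{i+1}^2$, where $\ell\ge1$ is least with $q_0\ge10^9s$. The set $\Sigma_i$ of labels at level $i$ consists of the polynomials of degree at most $4$ over $\mathbb F_{q_i}$. Fix a bijection between $\mathbb F_{q_i}^2$ and $\mathbb F_{q_{i+1}}^4$. Call $g\in\Sigma_{i+1}$ a \emph{child} of $f\in\Sigma_i$ if its four nonconstant coefficients encode a pair $(r,f(r))$. Two facts follow.

(F1) Each $f\in\Sigma_i$ has $q_iq_{i+1}$ children, and distinct labels share at most $4q_{i+1}$ children.

(F2) Among $q_i$ labels of $\Sigma_i$ that differ only in the constant coefficient, exactly one has a given $g$ as a child.

Fix an injection of $\mathcal Y\times\mathcal B$ into $\mathbb F_{q_0}^4$. Let $f_{ybc}\in\Sigma_0$ have these nonconstant coefficients and constant coefficient $c$.

2) \emph{The network.} Put $u=|\mathcal X|q_0$, $I=10^6u$, $u_0=u$, and $u_i=u/2^{\ell-i}$ for $i\ge1$. Let $x_1,\dots,x_I$ contain every element of $\mathcal X$ equally often. For each label $f$ and each side $\sigma\in\{0,1\}$ there is a node $[\sigma,f]$. We say that side $i\bmod2$ \emph{draws} at level $i$. The other nodes and the links are as follows.
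\begin{itemize}
\item Stage $t\le I$ has nodes $(t,a)$ for $a\in\mathcal A$. Perfect links lead from the root to stage $1$, from every node of a stage to every node of the next, and from stage $I$ to a node $o$.
\item Node $(t,a)$ reaches each $[1,f_{ybc}]$ with probability $V(x_t,y,a,b)/I$.
\item Node $o$ reaches a node $y$, for each $y\in\mathcal Y$, with probability $1/(u|\mathcal Y|)$. Node $y$ has perfect links to nodes $(y,b)$, and $(y,b)$ reaches each $[0,f_{ybc}]$ with probability $1/(uq_0)$.
\item If $g\in\Sigma_{i+1}$ is a child of $f$, then $[\sigma,f]$ has a link to $[\sigma,g]$. Its probability is $1/(u_{i+1}q_iq_{i+1})$ if side $\sigma$ draws at level $i+1$, and $1$ otherwise.
\item The terminals are the subsets $Z\subseteq\Sigma_\ell$. For $f\in\Sigma_\ell$, terminal $Z$ has a perfect link from $[1,f]$ if $f\in Z$, and from $[0,f]$ if $f\notin Z$.
\end{itemize}
The network is acyclic and has polynomial size, and its number $N$ of terminals is an absolute constant. If both sides hold the same label of $\Sigma_\ell$, two transmissions cover all terminals. If they never receive a common such label, the terminal that equals the label set of side $0$ is missed. The terminal $\emptyset$ is reachable only through $o$, so $\Theta\ge I$ always. Put $z=I+10u$ and $\eta=10^{-5}$.

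3) \emph{Value $1$.} Let $a(\cdot)$ and $b(\cdot)$ be winning functions. Transmit from the root and from each $(t,a(x_t))$. Transmit from $o$ until some $y$ receives, which takes at most $u+1$ slots on average, and move to $(y,b)$ with $b=b(y)$.

Side $1$ holds each $f_{ybc}$ independently with probability $1-(1-1/I)^I>0.63$. By Chebyshev's inequality, it holds fewer than half of them with probability below $10^{-7}$. While this is so, repeat the $I$ stage transmissions, at an expected cost of at most $u$. Then transmit from $(y,b)$ until the sides share a label, which takes at most $2u+1$ slots on average.

Given a common label at level $i-1$, the side that draws at level $i$ transmits until some child receives. The other side transmits once and obtains all children. This takes at most $u_i+2$ slots on average. Since $\sum_{i\ge1}u_i\le2u$, we get $\E\Theta\le I+6u+2\ell+6\le z$.

4) \emph{Value at most $10^{-6}$.} Fix any strategy. Call the first transmission from each stage $t$ \emph{basic}, and let $(t,a_t)$ be its transmitter. Call all other slots \emph{extra}. Covering the terminals needs all $I$ basic slots, so $\Theta\le I+100u$ allows at most $100u$ extra slots. Stop the strategy before it exceeds this number.

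Let $R_i$ be the set of labels received so far at level $i$ by the drawing side. One slot adds at most $1/u_i$ labels on average, so
\[
\E|R_i|\le n_i:=100u/u_i\le100\cdot2^{\ell-i}.
\]
A \emph{match at level $0$} occurs if side $1$ ever holds or receives a label that is in $R_0$ at that time. A \emph{match at level $i\ge1$} occurs if a label of $R_i$ is a child of a label of $R_{i-1}$. The side that does not draw at level $i\ge1$ draws at level $i-1$. So if it receives a label of $R_i$, there is a match at level $i$. In particular, covering the terminals requires a match at level $\ell$.

Suppose there is a match at level $i+1$ but none at level $i$. Let $g\in R_{i+1}$ be a child of $f\in R_i$. If $g$ was received after $f$, then the label of its transmitter was not in $R_i$. By (F1), such a reception has probability at most $4|R_i|/(u_{i+1}q_i)$ per slot. If $f$ was received after $g$, then (F2) bounds the probability per slot by $|R_{i+1}|/(u_iq_i)$. Summing over the extra slots and the levels gives at most
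\[
\sum_{i<\ell}\frac{5n_in_{i+1}}{q_i}\le\sum_{h\ge1}\frac{5\cdot10^4\cdot4^h}{2^{16\cdot2^h}}<0.01.
\]

A match at level $0$ can arise in two ways. First, side $1$ may receive a label that is already in $R_0$. All basic slots precede the first element of $R_0$, so this has probability at most $100u\cdot n_0/I=0.01$.

Second, a transmission from some $(y,b)$ may hit a label that side $1$ holds. Its probability is at most $1/u$ times the fraction of the labels $f_{ybc}$ held by side $1$. Count the receptions of these labels by side $1$ with multiplicity, divide by $q_0$, and subtract the conditional means. The result is a martingale of variance at most $2/q_0$. Let $\xi$ be its largest absolute value over all times and all $(y,b)$. Doob's inequality gives $\E\xi\le\sqrt{8s/q_0}\le10^{-4}$. The fraction is at most $\omega_y+100u/I+\xi$, where
\[
\omega_y=\max_b\frac1I\sum_tV(x_t,y,a_t,b).
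\]
The answers $a_t$ define a randomized response to each $x$. Hence the average of $\omega_y$ over $y$ is at most $10^{-6}$. These answers are fixed before $o$ transmits, and afterwards each node $y$ receives with probability at most $100/|\mathcal Y|$. The expected sum of $\omega_y$ over the nodes $y$ that receive is thus at most $10^{-4}$. So the second way has probability at most $100\cdot3\cdot10^{-4}=0.03$.

Altogether $\Pr(\Theta\le I+100u)\le0.05$. Since $\Theta\ge I$,
\begin{equation}\label{no}
\E\min(\Theta,2z)\ge I+95u\ge(1+\eta)z.
\end{equation}
As $N$ and $\eta$ are constants, Lemma 4 gives a system of polynomial size with a constant gap $\gamma_1$. Part (a) follows with $\gamma=\gamma_1/2$.

5) \emph{Occupancy.} Take the game in which all four sets are singletons and $V=1$, and let $\ell$ be arbitrarily large. Step 3 and Lemma 4(a) give $\Delta^*\le\lambda_1$. Under occupancy $q_0/10^4$, side $1$ holds at most a fraction $10^{-4}$ of the labels $f_{ybc}$ at the beginning of a slot. The second way to a match at level $0$ then has probability at most $0.01$. The rest of step 4 does not use the value of the game, so \eqref{no} holds for all such strategies. By Lemma 4(b), every protocol of this occupancy has $\bar\Delta\ge(1+\gamma_1)\Delta^*$. For large $\ell$ the system has $n\le3q_0^5$ nodes, so $10^{-5}n^{1/5}\le q_0/10^4$. This proves part (b) and Theorem 3.

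\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{lott} C. Lott and D. Teneketzis, ``Stochastic routing in ad-hoc networks,'' \emph{IEEE Trans. Autom. Control}, vol. 51, no. 1, 2006.
\bibitem{li} B. Li, H. Chen, Y. Zhou, and Y. Li, ``Age-oriented opportunistic relaying in cooperative status update systems with stochastic arrivals,'' arXiv:2001.04084.
\bibitem{li2} B. Li, Q. Wang, H. Chen, Y. Zhou, and Y. Li, ``Optimizing information freshness for cooperative IoT systems with stochastic arrivals,'' arXiv:2101.00382.
\bibitem{gu} Y. Gu, Q. Wang, H. Chen, Y. Li, and B. Vucetic, ``Optimizing information freshness in two-hop status update systems under a resource constraint,'' arXiv:2007.02531.
\bibitem{song} J. Song, D. G\"und\"uz, and W. Choi, ``Optimal scheduling policy for minimizing age of information with a relay,'' arXiv:2009.02716.
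\bibitem{zhang} J. Zhang and Y. Xu, ``Age of information in relay-assisted status updating systems,'' arXiv:2107.01833.
\bibitem{pan} H. Pan, J. Feng, T.-T. Chan, V. C. M. Leung, and J. Li, ``Timely status update in relay-assisted cooperative communications,'' arXiv:2303.10872.
\bibitem{bedewy} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``The age of information in multihop networks,'' arXiv:1712.10061.
\bibitem{tripathi} V. Tripathi, R. Talak, and E. Modiano, ``Information freshness in multi-hop wireless networks,'' arXiv:2111.09217.
\bibitem{he} Q. He, D. Yuan, and A. Ephremides, ``Optimal link scheduling for age minimization in wireless systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 7, 2018.
\bibitem{liu} Q. Liu, H. Zeng, and M. Chen, ``Minimizing age-of-information with throughput requirements in multi-path network communication,'' arXiv:1811.12605.
\bibitem{exor} S. Biswas and R. Morris, ``ExOR: Opportunistic multi-hop routing for wireless networks,'' in \emph{Proc. ACM SIGCOMM}, 2005.
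\bibitem{dw} S. E. Dreyfus and R. A. Wagner, ``The Steiner problem in graphs,'' \emph{Networks}, vol. 1, no. 3, 1971.
\bibitem{hm} D. S. Hochbaum and W. Maass, ``Approximation schemes for covering and packing problems in image processing and VLSI,'' \emph{J. ACM}, vol. 32, no. 1, 1985.
\bibitem{aim} S. Aaronson, R. Impagliazzo, and D. Moshkovitz, ``AM with multiple Merlins,'' arXiv:1401.6848.
\bibitem{kn} E. Kushilevitz and N. Nisan, \emph{Communication Complexity}. Cambridge Univ. Press, 1997.
\bibitem{rbr} R. Canetti \emph{et al.}, ``Fiat--Shamir: From practice to theory,'' in \emph{Proc. ACM STOC}, 2019.
\end{thebibliography}

\end{document}
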